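# ORDER-AVERAGED SCANS: LINEAR-TIME EQUIVARIANT APPROXIMATION OF CONTRACTIVE STATE SPACE LAYERS ON COMBINATORIAL COMPLEXES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A selective state space layer reads the $n$ cells of a complex in some order, and its output depends on that order. Averaging over all orders removes the dependence, but the average has $n!$ terms. We prove that it is close to a kernel mixer of low degree. Assume that the parameters are computed cell by cell and that the transitions are *damped*, as in Mamba and Gated DeltaNet. The transitions need not commute. We construct an exactly permutation-equivariant layer, the **pooled scan**, with polynomial features of degree $O(\log(1/\varepsilon))$. Its operator-norm distance from the average is at most $\varepsilon$ times the product of the layer's write and read gains. The degree depends neither on $n$ nor on the state dimension $d$, and the running time is linear in $n$. The same holds when only the ties of a structural ordering are averaged. For diagonal transitions, $O(\log(1/\varepsilon))$ features per channel suffice, and this is optimal. Combining reordered copies of the scan can instead require $\Omega(\varepsilon^{-2})$ copies. For general transitions we use $(d+1)^{O(\log(1/\varepsilon))}$ features, and high-precision evaluation is #P-hard. For undamped contractions averaged over all orders, the optimal degree is $\Theta(1/\varepsilon)$.

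## 1 INTRODUCTION

Meshes, molecules and group interactions are described by cells of several ranks and the incidences between them. Combinatorial complexes give these objects a common language (Hajij et al., 2022). Their cells come without an enumeration, so a neural layer should commute with relabelings. Message passing does so, but it is local. Full attention does so globally, at quadratic cost.

Selective state space models (SSMs) mix globally in linear time (Gu & Dao, 2023; Dao & Gu, 2024), and they have been applied to graphs by listing the nodes (Wang et al., 2024). CCMamba (Anonymous, 2027) makes the resulting dilemma explicit for complexes. Its variant CCMamba-S sorts cells by incidence degrees, breaks ties by a fixed rule, and scans. It is not equivariant. Its variant CCMamba-K is equivariant, but it gives up the recurrence for a kernel mixer. The authors leave open how to obtain a selective operator with both symmetry and an efficient scan. Ties are common: on a closed triangulated surface all edges are tied, and so are all triangles.

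The standard repair is to average over all admissible orders (Murphy et al., 2019). Sampling orders converges slowly and gives only approximate symmetry. For diagonal transitions, PICASO (Liu et al., 2025) computes the averaged final state in $O(n^3)$ time, and reaches linear time by keeping only the $n$ cyclic shifts. For noncommuting transitions, such as those of the delta rule (Yang et al., 2025), even the product of the transitions depends on the order. We therefore ask: *Can the average of a selective scan over all orders be approximated in linear time, without choosing any order?*

Our contributions are as follows.

- We construct the pooled scan. It sums polynomial features inside each class of tied cells, using the same two aggregates as CCMamba-K, and runs a linear recurrence across the classes. It is exactly equivariant, and its cost is linear in $n$ for fixed state dimension and degree.
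- For damped transitions with cell-wise parameters, we prove that it converges to the order average geometrically in the degree. Relative to the write and read gains, the bound is independent of the number of cells, the number of classes and the state dimension (Theorem 1). For arbitrary contractions in a single class, the error at degree $m$ is $O(1/m)$ (Theorem 2).
- We prove that both degree bounds have optimal order, as does the number of features for diagonal transitions. We also prove an exponential separation from multi-order scanning, and #P-hardness of high-precision averaging for the delta rule when $d$ is part of the input (Theorem 3).

## 2 PRELIMINARIES

**Combinatorial Complexes.** A combinatorial complex is a finite family of sets, called cells, with a rank function that is monotone under inclusion. A relabeling is a bijection preserving ranks and incidences. We fix the cells to be scanned, for example those of one rank, and call them $1,\dots,n$.

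**Tie Classes.** Let $\mathcal K=(K_1,\dots,K_p)$ be an ordered partition of these cells. It is *structural* if it is obtained by sorting on a relabeling-invariant signature, with equal signatures in one class. CCMamba-S uses the numbers of lower and upper incident cells as its signature. The case $p=1$ imposes no order at all.

**Selective Scans.** Cell $t$ carries a value vector $v_t$, a transition $A_t\in\mathbb C^{d\times d}$, a write matrix $B_t$ and a read matrix $C_t$. All four are computed by shared maps from the cell's own, possibly incidence-lifted, features. A scan starts from $h=0$ and, on visiting $t$, performs
$$y_t=C_th,\qquad h\leftarrow A_th+B_tv_t. \tag{1}$$
Reading after the update only replaces $C_t$ by $C_tA_t$ and adds the order-independent term $C_tB_tv_t$. For an order $\pi$ we write $y=\mathbf M^\pi v$, with blocks indexed by cells. All norms are Euclidean or the induced operator norms.

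**Definition 1 (Order average).** *$\overline{\mathbf M}$ is the mean of $\mathbf M^\pi$ over all $\prod_i|K_i|!$ orders that list $K_1$ first, then $K_2$, and so on.*

**Definition 2 (Damping).** *For $0<\alpha\le1$, a matrix $A$ is $\alpha$-damped if $A=(1-\alpha)I+\alpha Q$ with $\|Q\|\le1$.*

These are the averaged operators of fixed-point theory. The case $\alpha=1$ is that of all contractions, and "damped" alone means $\alpha<1$. Every matrix with $0\preceq A\preceq I$ is $\frac12$-damped. This includes the decay gates of Mamba, and the gated delta rule $a(I-\tau kk^\top)$ with $a,\tau\in[0,1]$ and $\|k\|=1$. Every matrix with $\|A\|\le\rho<1$ is $\frac{1+\rho}2$-damped. Damping does not force forgetting, since $A=I$ is allowed.

Put $X_t=I-A_t$. Damping says that $\|I-X_t/\alpha\|\le1$, which gives
$$X_t^*X_t\preceq\alpha(X_t+X_t^*),\qquad X_tX_t^*\preceq\alpha(X_t+X_t^*). \tag{2}$$

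**Definition 3 (Gains).** *Fix weights $\nu_K>0$ with $\sum_K\nu_K=1$, by default $\nu_K=|K|/n$. Set*
$$G_K=\sum_{t\in K}X_t,\qquad R_K=G_K+G_K^*+\nu_KI.$$
*The write gain $\beta$ and the read gain $\gamma$ are the least numbers such that, for all $t$ and $K$,*
$$\|B_t\|\le\beta,\quad \sum_{t\in K}B_tB_t^*\preceq\beta^2R_K,\qquad \|C_t\|\le\gamma,\quad \sum_{t\in K}C_t^*C_t\preceq\gamma^2R_K.$$

The gains fix the scale of the error and impose no restriction. With the default weights, $\beta\le\sqrt n\max_t\|B_t\|$ always holds. If $B_tB_t^*\preceq b^2(X_t+X_t^*)$ for all $t$, then $\beta\le2b$ for every $n$. In particular, $\beta$ is bounded independently of $n$ when the $B_t$ are bounded and $\|A_t\|\le\rho<1$. The same remarks apply to $\gamma$.

## 3 ORDER-AVERAGED STATE SPACE MODELS ON COMBINATORIAL COMPLEXES

We join the random-order scan to an order-free model by a complex parameter $\lambda$, and then expand in $\lambda$.

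### 3.1 FROM CAUSAL SCANS TO MEAN-FIELD MIXING

Process the classes one after another, giving each a time interval $[0,1]$. In class $K$, each cell $t$ arrives at an independent uniform time $U_t$. Between arrivals, and at the arrival of $t$, the state evolves by
$$\dot h=-(1-\lambda)G_Kh,\qquad\qquad y_t=C_th,\quad h\leftarrow(I-\lambda X_t)h+B_tv_t. \tag{3}$$
Define $\mathbf M(\lambda)$ by $\mathbb E\,y=\mathbf M(\lambda)v$. This is an entire function, and we write $\mathbf M(\lambda)=\sum_{k\ge0}\lambda^k\mathbf M_k$.

At $\lambda=1$ the drift vanishes and the cells arrive in uniformly random order, so $\mathbf M(1)=\overline{\mathbf M}$. At $\lambda=0$ the transitions act only through their sum $G_K$.

### 3.2 POLYNOMIAL FEATURES AND POOLED AGGREGATES

Choose matrices $E_1,\dots,E_q$ whose span contains every $X_t$. One can always take $q=d^2$, and $q=1$ for scalar gates. To $X_t=\sum_ix_{t,i}E_i$ attach the linear form $x_t=\sum_ix_{t,i}\xi_i$ in commuting variables $\xi_1,\dots,\xi_q$.

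For an entire function $F(\xi)$, let $\operatorname{Sym}[F]$ be the matrix obtained by replacing each monomial with the mean, over all orderings, of the corresponding product of the $E_i$. The series converges absolutely. This is the Weyl calculus (Anderson, 1969; Nelson, 1970).

Fix a degree $m\ge1$. Let $\mathcal P_m$ be the algebra of polynomials in $\xi$ modulo terms of degree above $m$. Its dimension is
$$r=\binom{q+m}{m}\le(q+1)^m.$$
Write $[P]_k$ for the homogeneous part of degree $k$. The feature map and the two aggregates of a class are
$$\psi_t=1+x_t+\dots+x_t^m,\qquad \mathbf z_K=\sum_{t\in K}\psi_t,\qquad \mathbf S_K=\sum_{t\in K}\psi_t\otimes B_tv_t. \tag{4}$$

The aggregate $\mathbf z_K$ contains the power sums $p_k=[\mathbf z_K]_k$. From these we form
$$W_K=\exp\Big(-\sum_{k=2}^m\frac{p_k}{k}\Big)\in\mathcal P_m,\qquad \mathcal T_\ell P=\sum_{k=0}^m(\lambda\ell)^k\operatorname{Sym}\big[e^{-\ell p_1}[P]_k\big],$$
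$$\mathcal L_0=\mathcal T_1,\qquad \mathcal L_1=\int_0^1\mathcal T_\ell\,d\ell,\qquad \mathcal L_2=\int_0^1(1-\ell)\,\mathcal T_\ell\,d\ell. \tag{5}$$
Each $\mathcal L_i$ sends $P\in\mathcal P_m$ to a matrix polynomial in $\lambda$. It acts on vector-valued polynomials by $\mathcal L_i(P\otimes h)=(\mathcal L_iP)h$.

### 3.3 SCANNING ACROSS TIE CLASSES

**Definition 4 (Pooled scan).** *The state $h$ is a $\mathbb C^d$-valued polynomial in $\lambda$, taken modulo $\lambda^{m+1}$ and initially zero. For $K=K_1,\dots,K_p$ in turn, compute*
$$\begin{aligned}y_j(\lambda)&=C_j\Big[\mathcal L_1(W_K\psi_j)\,h+\mathcal L_2\big(W_K\psi_j(\mathbf S_K-\psi_j\otimes B_jv_j)\big)\Big]\qquad(j\in K),\\ h&\leftarrow\mathcal L_0(W_K)\,h+\mathcal L_1(W_K\mathbf S_K).\end{aligned} \tag{6}$$
*The output at $j$ is $\sum_{k=0}^mc_k\,y_{j,k}$, where $y_{j,k}$ is the coefficient of $\lambda^k$ in $y_j(\lambda)$. Unless stated otherwise, all weights $c_k$ equal $1$. The resulting mixing matrix is denoted by $\mathbf M^{(m)}$.*

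The second line of (6) is a linear recurrence with state dimension $d(m+1)$. It can be evaluated by the usual associative scan.

## 4 ANALYSIS OF THE POOLED SCAN LAYER

We first identify what the layer computes, and then bound its distance from $\overline{\mathbf M}$. Proofs are in Appendix B.

**Lemma 1 (Permutation equivariance).** *If $\mathcal K$ is structural, the pooled scan commutes with relabelings, for every degree and every choice of weights $c_k$.*

**Lemma 2 (Exact factorization and cost).**

1. *$\mathbf M^{(m)}=\sum_{k=0}^mc_k\mathbf M_k$.*
2. *For distinct $i,j$ in one class, $\mathbf M^{(m)}_{ji}=\Psi_Q(j)\Psi_K(i)$. Here $\Psi_K(i)=\psi_i\otimes B_i$, and $\Psi_Q(j)$ depends only on cell $j$ and on the aggregate $\mathbf z$ of its class. The restriction of $\mathbf M^{(m)}$ to a class is therefore block diagonal plus rank at most $dr$.*
3. *Given the forms $x_t$, the layer uses one application of each $B_t$ and $C_t$, a further $O(nd^2r^2)$ arithmetic operations, and one exponential of a $3dr\times3dr$ matrix per class.*
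4. *For diagonal transitions, the rank is at most $d(m+1)$ and the operation count is $O(ndm^2)$. The exponentials are replaced by $m+2$ integrals of the form $\int_0^1\ell^ke^{-s\ell}d\ell$ per class and channel.*

The main step is to bound $\mathbf M(\lambda)$ on a disc that extends beyond $\lambda=1$. There the individual factors in (3) can expand the state, so bounding them one at a time loses a factor exponential in $n$. For scalars, the necessary cancellation comes from the classical inequality $|(1-x)e^x|\le e^{|x|^2/2}$. The next lemma replaces it when the factors do not commute.

**Lemma 3 (Dissipation bound).** *If all transitions are $\alpha$-damped and $|\lambda|<\alpha^{-1/2}$, then*
$$\|\mathbf M(\lambda)\|\le\frac{4\sqrt e\,\beta\gamma}{1-\sqrt\alpha\,|\lambda|}.$$

**Theorem 1 (Damped transitions).** *Let all transitions be $\alpha$-damped with $\alpha<1$. For every $n$, every $d$, every ordered partition and every $m\ge1$,*
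$$\big\|\overline{\mathbf M}-\mathbf M^{(m)}\big\|\le\frac{18\,(m+2)\,\alpha^{(m+1)/2}}{(1-\sqrt\alpha)^2}\,\beta\gamma. \tag{7}$$
*Hence degree $m=O_\alpha(\log(1/\varepsilon))$ gives error at most $\varepsilon\beta\gamma$.*

For the transitions of Mamba and Gated DeltaNet, the right side of (7) is at most $150(m+2)2^{-m/2}\beta\gamma$. If one knows only that $\|B_t\|,\|C_t\|\le1$, then $\beta\gamma\le n$, and degree $O_\alpha(\log(n/\varepsilon))$ gives absolute error $\varepsilon$. Reversing $\mathcal K$ handles a backward scan, so sums of forward and backward scans are covered too.

Without damping, a tapered sum still converges uniformly in $n$ and $d$.

**Theorem 2 (Arbitrary contractions).** *Suppose there is one class and $\|A_t\|\le1$ for all $t$. With weights $c_k=\min\{1,\,2-k/\lceil m/2\rceil\}$,*
$$\big\|\overline{\mathbf M}-\mathbf M^{(m)}\big\|\le C\beta\gamma/m,$$
*where $C$ is an absolute constant.*

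**Remark 1 (Incidence supports).** Let a cell $\sigma$ read the state obtained by scanning its incidence neighbourhood $\mathcal N(\sigma)$. This is the partition $(\mathcal N(\sigma),\{\sigma\})$ with $A_\sigma=I$ and $B_\sigma=0$. Equation (6) gives the output $C_\sigma\mathcal L_1(W\mathbf S)$ at $\lambda=1$, with aggregates taken over $\mathcal N(\sigma)$. These are the aggregates $\mathbf S_\sigma,\mathbf z_\sigma$ of CCMamba-K with unit structural coefficients. Thus CCMamba-K, given the features (4) and this readout, approximates the order-averaged damped neighbourhood scan at the rate (7). For fixed $d$ and $m$, its cost is linear in the number of cells and incidences.

## 5 OPTIMALITY

We consider four ways in which the construction might be improved: fewer features, a lower degree, a few reordered scans in place of pooling, and a polynomial dependence on $d$ at high precision.

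Call a rule a *degree-$m$ moment mixer* if each block $(j,i)$ is an arbitrary function of cells $i,j$ and of the sums $\sum_tP(A_t,B_t,C_t)$. Here $P$ ranges over polynomials of degree at most $m$ in the real and imaginary parts of the entries. The pooled scan with one class is such a rule.

**Theorem 3 (Lower bounds).** *The following hold already for one class.*

1. **Rank.** *For all $d,k\ge1$ there is an instance with transitions $a_tI_d$, $a_t\in[0,1]$, and $\beta=\gamma=1$, on which every matrix that is block diagonal plus rank less than $dk$ has distance at least $10^{-6k}$ from $\overline{\mathbf M}$.*
2. **Degree.** *For all $m\ge1$ and $\alpha\in(0,1]$, every degree-$m$ moment mixer has error at least $\alpha^{m+2}/(12m)$ on some instance with complex scalar $\alpha$-damped gates and $\beta,\gamma\le1$.*
3. **Number of orders.** *Let $A_t=0$, $B_t=C_t=1$, $0<\varepsilon\le\frac14$ and $n\ge\varepsilon^{-2}$. Then $\beta=\gamma=1$, and every linear combination of matrices $\mathbf M^\pi$ within $\varepsilon$ of $\overline{\mathbf M}$ uses at least $1/(16\varepsilon^2)$ orders.*
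4. **Precision.** *Computing an entry of $\overline{\mathbf M}$ to within $2^{-b}$ is #P-hard when $d$ is part of the input and $b$ is given in unary. This holds for rational transitions $I-\tau k_tk_t^\top\succeq0$ with $\tau>0$.*

For decay gates, the optimal rank is therefore $\Theta(d\log(1/\varepsilon))$. The optimal degree is $\Theta(\log(1/\varepsilon))$ for each fixed $\alpha<1$, and $\Theta(1/\varepsilon)$ for $\alpha=1$ with one class. Part 3 allows both the orders and their coefficients to depend on the input.

## 6 DISCUSSION

Scanning and kernel mixing are closely related once the order is averaged out. A damped scan becomes, up to an exponentially small error, a kernel mixer inside each tie class, while it remains a scan between classes. Exact equivariance therefore does not require discarding the selective recurrence or the structural part of the ordering. For diagonal transitions the price is a logarithmic factor in the state. For dense transitions the degree stays logarithmic, but the number of features grows quickly with $d$.

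## A RELATED WORK

**Averaging over orders.** Janossy pooling (Murphy et al., 2019) defines symmetric models as averages of order-sensitive ones, and makes them tractable by sorting, sampling or restricting to small tuples. PICASO (Liu et al., 2025) is the closest earlier work. It evaluates the fully averaged state of a diagonal SSM exactly, in cubic time. We allow a controlled error, while keeping exact symmetry, and obtain linear time. We also treat all $n$ outputs, tie classes and noncommuting transitions.

**Order-free state space layers.** Huang et al. (2024), Jeong & Suk (2026), Ramachandran et al. (2026) and CCMamba-K replace an ordered recurrence by aggregation. To our knowledge, these constructions are not accompanied by a bound on their distance from the order average of a given scan. State space duality (Dao & Gu, 2024) writes a scan as kernel attention with an order-dependent mask. Theorem 1 describes what becomes of that mask under averaging.

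**Random-order matrix products.** Symmetrized products arise in sampling without replacement (Recht & Ré, 2012). Albar et al. (2017) bound them through expansions over set partitions. Anshelevich & Nguyen (2025) study the convergence of permuted products of small exponentials. In our setting the factors may be far from the identity, and $\sum_t\|X_t\|$ may be arbitrarily large.

**Origin of the tools.** Uniform arrival times are the device behind Owen's integral for the Shapley value (Owen, 1972). Truncating a Taylor series in an interpolation parameter follows Barvinok (2016), although we use a norm bound where that method uses a zero-free region. Appendix B.2 uses the Margulis–Russo derivative formula within an energy estimate. Appendix B.4 uses de la Vallée Poussin means and the polynomial approximant of Babenko (1958). The main new ingredient is the dissipation bound.

## B THEORETICAL PROOF

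Appendix B.1 computes the expected propagators of (3) and derives the factorization. Appendix B.2 proves the dissipation bound. Appendices B.3 and B.4 deduce the two approximation theorems, and Appendix B.5 proves the lower bounds.

We use a slightly more general process. A *schedule* is a triple of step functions $a,f,g$ on $[0,1]$ with $0<a\le1$ and $f,g\ge0$. At time $u$, replace (3) by
$$\dot h=-(1-\lambda)a(u)G_Kh,\qquad y_t=g(u)C_th,\quad h\leftarrow\big(I-\lambda a(u)X_t\big)h+f(u)B_tv_t. \tag{8}$$
Let $\mathbf M_{a,f,g}(\lambda)$ be the expected mixing matrix. The case $a=f=g=1$ is $\mathbf M(\lambda)$.

Different classes use independent arrival times, and each class acts affinely on its incoming state. When computing expectations, we may therefore replace the incoming state by its mean. We do so throughout.

### B.1 PROPAGATORS, FACTORIZATION AND EQUIVARIANCE

**Lemma 4.** *Let $J\subseteq K$, let $\mathcal I\subseteq[0,1]$ be an interval, and put $\ell=\int_{\mathcal I}a$. The expected propagator of (8) over $\mathcal I$, with the jumps of the cells in $J$ omitted, is*
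$$\Phi_J(\ell,\lambda)=\operatorname{Sym}\Big[e^{-(1-\lambda)\ell p_1}\prod_{t\in K\setminus J}(1-\lambda\ell x_t)\Big]. \tag{9}$$

*Proof.* Expand each jump into its two terms. Let $D\subseteq K\setminus J$ be the set of cells that contribute the term $-\lambda aX_t$. These cells must arrive in $\mathcal I$, and all other cells contribute the identity wherever they arrive.

Integrate over the arrival times of $D$, and change time to $\ell^{-1}\int a$, which runs through $[0,1]$. With $Z=-(1-\lambda)\ell G_K$, the contribution of $D$ is $(-\lambda\ell)^{|D|}$ times an integral over $[0,1]^D$. Its integrand is the flow generated by $Z$, with each $X_t$ inserted at its own time.

By Duhamel's formula this integral is
$$\Big(\prod_{t\in D}\partial_{\epsilon_t}\Big)\exp\Big(Z+\sum_{t\in D}\epsilon_tX_t\Big)\Big|_{\epsilon=0}.$$
The map $\operatorname{Sym}$ sends the exponential of a linear form to the exponential of its matrix. So the derivative equals $\operatorname{Sym}[e^{-(1-\lambda)\ell p_1}\prod_{t\in D}x_t]$. Summing over $D$ gives (9). □

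*Proof for Lemma 2.* Let $h$ be the mean state entering $K$, and $h^+$ the mean state leaving it. Condition on the arrival times of the writing cell $i$ and the reading cell $j$. The difference $U_j-U_i$ has density $1-\ell$ at $\ell\in[0,1]$. Lemma 4 gives
$$\begin{aligned}h^+&=\Phi_\emptyset(1,\lambda)h+\sum_{i\in K}\int_0^1\Phi_{\{i\}}(\ell,\lambda)\,d\ell\;B_iv_i,\\ \mathbb E\,y_j&=C_j\int_0^1\Phi_{\{j\}}(\ell,\lambda)\,d\ell\;h+C_j\sum_{i\in K\setminus j}\int_0^1(1-\ell)\Phi_{\{i,j\}}(\ell,\lambda)\,d\ell\;B_iv_i.\end{aligned} \tag{10}$$

As formal power series,
$$e^{p_1}\prod_{t\in K\setminus J}(1-x_t)=\exp\Big(-\sum_{k\ge2}\frac1k\sum_{t\in K}x_t^k\Big)\prod_{t\in J}(1-x_t)^{-1}.$$
In $\mathcal P_m$, the right side equals $W_K\prod_{t\in J}\psi_t$. Substituting $\lambda\ell\xi$ for $\xi$ and comparing with (9) yields
$$\Phi_J(\ell,\lambda)\equiv\mathcal T_\ell\Big(W_K\prod_{t\in J}\psi_t\Big)\pmod{\lambda^{m+1}}.$$
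Thus (6) is (10) modulo $\lambda^{m+1}$. Induction over the classes proves part 1.

For part 2, let $\Psi_Q(j)$ send $P\otimes h$ to the weighted sum of the coefficients of $C_j\mathcal L_2(W_K\psi_jP)h$. Its domain has dimension $dr$.

For part 3, put $Z=-G_K+\sum_i\zeta_iE_i$. For a multi-index $\mathbf k$,
$$\ell^{|\mathbf k|}\operatorname{Sym}[e^{-\ell p_1}\xi^{\mathbf k}]=\partial_\zeta^{\mathbf k}e^{\ell Z}\big|_{\zeta=0}.$$
So the maps $\mathcal L_i$ are given by the Taylor coefficients, up to degree $m$, of $e^Z$, $\int_0^1e^{\ell Z}d\ell$ and $\int_0^1(1-\ell)e^{\ell Z}d\ell$. These three matrices form the first block row of
$$\exp\begin{pmatrix}Z&I&0\\0&0&I\\0&0&0\end{pmatrix}$$
(Van Loan, 1978). Regard $Z$ as acting on $\mathbb C^d$-valued polynomials in $\zeta$, truncated at degree $m$. Then this is one exponential of size $3dr$.

The polynomial $W_K$ is obtained in $O(r^2)$ operations from $k[W_K]_k=-\sum_{i=2}^kp_i[W_K]_{k-i}$. A product in $\mathcal P_m$ also costs $O(r^2)$. Since $m<r$, equation (6) costs $O(d^2r^2)$ per cell.

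For part 4, diagonal transitions split (3) into $d$ scalar processes, and $\mathbf M(\lambda)$ is the sum of their mixing matrices. Truncation is linear, so each channel can be treated with state dimension $1$, $q=1$ and $r=m+1$. In that case (5) involves only $e^{-G_K}$ and the stated integrals, with $s=G_K$ and $0\le k\le m+1$. □

*Proof for Lemma 1.* A relabeling carries each class to the class in the same position, and each cell's data to the data of its image. The sums (4) are therefore unchanged. By induction, so is the state entering each class. The output (6) depends only on these quantities and on the data of the reading cell. □

### B.2 THE DISSIPATION BOUND

Lemma 3 is the case $a=f=g=1$, $\eta=1-\sqrt\alpha|\lambda|$ of the following statement.

**Proposition 1.** *Let all transitions be $\alpha$-damped, and put $\theta(u)=|\lambda|\sqrt{\alpha\,a(u)}$. Suppose that $\theta\le1$ everywhere, and that $a(1-\theta)\ge\eta>0$ on the set $\Omega$ where $f$ or $g$ is nonzero. Then*
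$$\|\mathbf M_{a,f,g}(\lambda)\|\le4\sqrt e\,\beta\gamma\,\|f\|_{L^2}\|g\|_{L^2}/\eta.$$

*Proof.* We track the mean state conditional on the *set* of cells that have arrived, forgetting their order. Fix a class $K$ with incoming state $h_0$, and drop the subscript from $G_K,R_K,\nu_K$.

**Step 1: conditional means.** For $D\subseteq K$ and $0<u\le1$, let $\mu_u(D)$ be the mean state at time $u$ when exactly the cells of $D$ arrive, at independent uniform times in $[0,u]$. Thus $u^{|D|}\mu_u(D)$ is the integral of the state over $[0,u]^D$.

Differentiating this integral gives a drift term, and one boundary term for each possible last arrival. Put $Y_t=-\lambda aX_t$, so that the drift matrix is $-aG-\sum_{t\in K}Y_t$. Away from the finitely many jumps of the schedule,
$$\dot\mu(D)=\Big(-aG-\sum_{t\in K}Y_t\Big)\mu(D)+\frac1u\sum_{t\in D}\Big[(I+Y_t)\mu(D\setminus t)+fB_tv_t-\mu(D)\Big]. \tag{11}$$

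From now on, $\mathbb E_u$ denotes expectation over a set $D$ containing each cell independently with probability $u$. Write
$$\mu=\mu_u(D),\qquad \mu_t^+=\mu_u(D\cup t),\qquad \mu_t^-=\mu_u(D\setminus t),\qquad \nabla_t=\mu_t^+-\mu_t^-.$$
The event $t\in D$ is independent of the pair $(\mu_t^+,\mu_t^-)$. Define
$$N(u)=\mathbb E_u\|\mu\|^2,\qquad \mathcal E(u)=\sum_t\mathbb E_u\|\nabla_t\|^2+\mathbb E_u\langle\mu,R\mu\rangle.$$
The function $N$ is continuous. It tends to $\|h_0\|^2$ as $u\to0$, and $N(1)$ is the squared norm of the mean outgoing state.

**Step 2: an energy identity.** For a fixed function $F$ on sets, the Margulis–Russo formula states that
$$\frac d{du}\mathbb E_uF=\sum_t\mathbb E_u[F(D\cup t)-F(D\setminus t)].$$
Combine it with (11). The probability $u$ of the event $t\in D$ cancels the factor $1/u$, and we obtain
$$\begin{aligned}\dot N={}&-a\,\mathbb E_u\langle\mu,(G+G^*)\mu\rangle+\sum_t\mathbb E_u\big[\|\mu_t^+\|^2-\|\mu_t^-\|^2-2\operatorname{Re}\langle\mu_t^+,\nabla_t\rangle\big]\\&+2\operatorname{Re}\sum_t\mathbb E_u\big[\langle\mu_t^+,Y_t\mu_t^-\rangle-\langle\mu,Y_t\mu\rangle\big]+2f\operatorname{Re}\sum_t\langle\mathbb E_u\mu_t^+,B_tv_t\rangle.\end{aligned} \tag{12}$$
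The first square bracket equals $-\|\nabla_t\|^2$. In the second, use
$$\mathbb E_u\langle\mu,Y_t\mu\rangle=\mathbb E_u\big[u\langle\mu_t^+,Y_t\mu_t^+\rangle+(1-u)\langle\mu_t^-,Y_t\mu_t^-\rangle\big].$$
The expectation of that bracket becomes $\mathbb E_u[(1-u)\langle\nabla_t,Y_t\mu_t^-\rangle-u\langle\mu_t^+,Y_t\nabla_t\rangle]$. Its real part is
$$\operatorname{Re}\mathbb E_u\langle\nabla_t,\chi_t\rangle,\qquad\text{where }\chi_t=(1-u)Y_t\mu_t^--uY_t^*\mu_t^+.$$

**Step 3: absorbing the fluctuation.** Convexity of the squared norm, followed by both inequalities in (2), gives
$$\mathbb E_u\|\chi_t\|^2\le\mathbb E_u\big[(1-u)\|Y_t\mu_t^-\|^2+u\|Y_t^*\mu_t^+\|^2\big]\le\theta^2a\,\mathbb E_u\langle\mu,(X_t+X_t^*)\mu\rangle.$$
By Cauchy–Schwarz and the arithmetic–geometric mean inequality,
$$2\operatorname{Re}\mathbb E_u\langle\nabla_t,\chi_t\rangle\le\theta\Big(\mathbb E_u\|\nabla_t\|^2+a\,\mathbb E_u\langle\mu,(X_t+X_t^*)\mu\rangle\Big).$$
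Sum over $t$. All terms of (12) except the last add up to at most
$$-(1-\theta)\Big(\sum_t\mathbb E_u\|\nabla_t\|^2+a\,\mathbb E_u\langle\mu,(G+G^*)\mu\rangle\Big)\le\nu N-a(1-\theta)\mathcal E. \tag{13}$$
The last inequality uses $a\le1$, $0\le\theta\le1$ and $R=G+G^*+\nu I$.

**Step 4: writing and reading.** We have
$$\mathbb E_u\mu_t^+=\mathbb E_u\mu+(1-u)\mathbb E_u\nabla_t,\qquad \mathbb E_u\mu_t^-=\mathbb E_u\mu-u\,\mathbb E_u\nabla_t.$$
Apply the summed condition of Definition 3 to the first terms, and the individual condition to the second terms. With Jensen's inequality this gives
$$\Big(\sum_t\|B_t^*\mathbb E_u\mu_t^+\|^2\Big)^{1/2}\le\beta\big(\mathbb E_u\langle\mu,R\mu\rangle\big)^{1/2}+\beta\Big(\sum_t\mathbb E_u\|\nabla_t\|^2\Big)^{1/2}\le\beta\sqrt{2\mathcal E}.$$
In the same way, $(\sum_t\|C_t\mathbb E_u\mu_t^-\|^2)^{1/2}\le\gamma\sqrt{2\mathcal E}$.

Let $v_K$ and $y_K$ collect the values and outputs of the class. The last term of (12) is at most
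$$2f\beta\|v_K\|\sqrt{2\mathcal E}\le\frac\eta2\,\mathcal E+\frac{4f^2\beta^2\|v_K\|^2}{\eta},$$
and it vanishes outside $\Omega$. Together with (13),
$$\dot N+\frac\eta2\,\mathbf 1_\Omega\,\mathcal E\le\nu N+\frac{4f^2\beta^2\|v_K\|^2}{\eta}. \tag{14}$$

Conditioning on $U_t=u$ gives $\mathbb E\,y_t=\int_0^1g\,C_t\,\mathbb E_u\mu_t^-\,du$. Hence
$$\|\mathbb E\,y_K\|^2\le2\gamma^2\|g\|_{L^2}^2\int_\Omega\mathcal E\,du. \tag{15}$$

**Step 5: summing over classes.** Concatenate the time intervals of the classes. By Step 1, $N$ is continuous across them, and it starts at zero. Multiply (14) by $\exp(-\int\nu)$, with the integral taken from the start of the first class. This factor lies in $[1/e,1]$ because $\sum_K\nu_K=1$. Integrating and using $N\ge0$ gives
$$\sum_K\int_\Omega\mathcal E\,du\le\frac{8e\,\beta^2\|f\|_{L^2}^2\|v\|^2}{\eta^2}.$$
Summing (15) over the classes completes the proof. □

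### B.3 DAMPED TRANSITIONS

*Proof for Theorem 1.* For $k\ge1$, apply Cauchy's estimate on the circle $|\lambda|=\frac k{k+1}\alpha^{-1/2}$. Lemma 3 gives
$$\|\mathbf M_k\|\le4\sqrt e\,(k+1)(1+1/k)^k\alpha^{k/2}\beta\gamma\le18(k+1)\alpha^{k/2}\beta\gamma.$$
By Lemma 2, $\overline{\mathbf M}-\mathbf M^{(m)}=\sum_{k>m}\mathbf M_k$. Write $k=m+1+i$, so that $k+1\le(m+2)(i+1)$. Since $\sum_{i\ge0}(i+1)\alpha^{i/2}=(1-\sqrt\alpha)^{-2}$, inequality (7) follows. □

### B.4 ARBITRARY CONTRACTIONS

*Proof for Theorem 2.* Now $\alpha=1$, so Lemma 3 does not reach $\lambda=1$. We split $\mathbf M(\lambda)$ into pieces. A piece of scale $\delta$ will have norm $O(\delta\beta\gamma)$ on a disc of radius $1+\delta/4$.

**Step 1: decomposition.** For a function $\kappa$ on $[0,1]$, let $\mathbf M_\kappa(\lambda)$ have zero diagonal blocks and off-diagonal blocks
$$C_j\int_0^1\kappa(\ell)\,\Phi_{\{i,j\}}(\ell,\lambda)\,d\ell\;B_i.$$
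Define ramps and tents by
$$\rho_b(\ell)=(b-\ell)_+,\qquad T_{\delta,b}(\ell)=(\delta-|\ell-b|)_+=\rho_{b+\delta}-2\rho_b+\rho_{b-\delta}.$$
By (10), $\mathbf M(\lambda)=\mathbf M_{\rho_1}(\lambda)$.

Put $H_\delta=2\rho_{1-\delta}-\rho_{1-2\delta}$. Then $H_\delta\to\rho_1$ uniformly as $\delta\to0$, and $H_\delta-H_{2\delta}=2T_{\delta,1-2\delta}+T_{\delta,1-3\delta}$. Therefore
$$\rho_1=2\rho_{3/4}-\rho_{1/2}+\sum_{\delta=\frac18,\frac1{16},\dots}\big(2T_{\delta,1-2\delta}+T_{\delta,1-3\delta}\big). \tag{16}$$
The corresponding series of matrices converges uniformly on compact sets of $\lambda$.

**Step 2: ramps.** For $b\in\{\frac12,\frac34\}$, Lemma 4 shows that the constant schedule $a=f=g=b$ has mixing matrix $\mathbf M_{\rho_b}(\lambda)$. For $|\lambda|\le\frac{33}{32}$, Proposition 1 applies with $\eta=\frac1{20}$. Hence $\|\mathbf M_{\rho_b}(\lambda)\|\le140\beta\gamma$ on this disc.

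**Step 3: tents.** Let $\delta\le\frac18$ and $b\in\{1-2\delta,1-3\delta\}$. Use two windows, $[0,\frac54\delta]$ and $[1-\frac54\delta,1]$. Set $a=\frac45$ on both windows. Set $f=\frac45$ on the first and $g=\frac45$ on the second, and let $f,g$ vanish elsewhere. Between the windows set
$$a=\frac{b-\delta}{1-5\delta/2}\in\Big(0,\,1-\frac\delta2\Big].$$

The integral of $a$ between a write and a read is $\tau+(b-\delta)+\tau'$ with $\tau,\tau'\in[0,\delta]$. The measures $f\,du$ and $g\,du$ become $d\tau$ and $d\tau'$. By Lemma 4, the schedule has mixing matrix $\mathbf M_{T_{\delta,b}}(\lambda)$.

Let $|\lambda|\le1+\delta/4$. Between the windows, $\theta^2\le(1+\delta/4)^2(1-\delta/2)\le1$. On the windows, $a(1-\theta)\ge\frac45\big(1-\frac{33}{32}\sqrt{4/5}\big)>\frac1{20}$. Also $\|f\|_{L^2}\|g\|_{L^2}\le\delta$. Proposition 1 gives
$$\|\mathbf M_{T_{\delta,b}}(\lambda)\|\le140\,\delta\,\beta\gamma\qquad\text{for }|\lambda|\le1+\delta/4.$$

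**Step 4: summation.** Put $s=\lceil m/2\rceil$. For an entire matrix function $F=\sum_kF_k\lambda^k$, let $VF=\sum_{k\le m}c_kF_k$. Then $V=2\sigma_{2s}-\sigma_s$, where $\sigma_sF=\sum_{k<s}(1-k/s)F_k$ is a Fejér mean. Fejér kernels are probability densities, so $\|VF\|\le3\max_{|\lambda|=1}\|F\|$. Moreover, $VP=P(1)$ for polynomials of degree at most $s$.

For $\varrho>1$, take $P=\sum_{k<s}(1-\varrho^{-2(s-k)})F_k\lambda^k$. Then
$$F(\lambda)-P(\lambda)=\varrho^{-s}\sum_{k\ge0}\varrho^{-|k-s|}F_k(\varrho\lambda)^k.$$
On $|\lambda|=1$, the sum is the convolution of $F(\varrho\,\cdot)$ with a modulated Poisson kernel of $L^1$ norm one. Applying the two properties of $V$ to $F-P$ and $P$ gives
$$\|F(1)-VF\|\le4\varrho^{-s}\max_{|\lambda|=\varrho}\|F\|.$$

Apply this bound to each piece of (16). We obtain
$$\big\|\overline{\mathbf M}-\mathbf M^{(m)}\big\|\le1680\,\beta\gamma\Big[\big(\tfrac{33}{32}\big)^{-s}+\sum_\delta\delta\,(1+\delta/4)^{-s}\Big].$$
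The first term in brackets is at most $32/s$. The sum is at most $\sum_\delta\delta e^{-s\delta/5}\le2\int_0^\infty e^{-sx/5}dx=10/s$. Since $s\ge m/2$, the theorem follows. □

### B.5 LOWER BOUNDS

With one class, equations (9) and (10) give $\overline{\mathbf M}_{jj}=0$ and
$$\overline{\mathbf M}_{ji}=C_j\int_0^1(1-\ell)\operatorname{Sym}\Big[\prod_{t\ne i,j}(1-\ell x_t)\Big]d\ell\;B_i\qquad(i\ne j). \tag{17}$$

*Proof for Theorem 3, part 1.* Put $w_i=1+i/k$ for $1\le i\le k$. Take two groups of $k$ cells. In each group, cell $i$ has $X_i=w_i^{-1}I_d$ and $B_i=C_i=I_d$. Since $2X_i\succeq I_d$, both gains equal $1$.

By (17), the submatrix of $\overline{\mathbf M}$ from the first group to the second is $H\otimes I_d$, where
$$H_{ji}=\int_0^1(1-\ell)P_i(\ell)P_j(\ell)\,d\ell,\qquad P_i(\ell)=\prod_{t\le k,\ t\ne i}(1-\ell/w_t).$$
The same submatrix of the approximant has rank below $dk$. So it suffices to prove $\lambda_{\min}(H)\ge10^{-6k}$.

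Let $\|c\|=1$ and $P=\sum_ic_iP_i$. Choose $i$ with $|c_i|\ge k^{-1/2}$. All other $P_j$ vanish at $w_i$, so
$$|P(w_i)|\ge k^{-1/2}\,\frac{(i-1)!\,(k-i)!}{(2k)^{k-1}}\ge k^{-1/2}\,\frac{(k-1)!}{(4k)^{k-1}}\ge k^{-1/2}(4e)^{-(k-1)}.$$

Expand $P$ in the orthonormal basis $\sqrt{4j+2}\,L_j(4\ell-1)$ of $L^2[0,\frac12]$, where $L_j$ is the Legendre polynomial. For $1\le x\le7$ we have $|L_j(x)|\le(2x)^j\le14^j$. By Cauchy–Schwarz,
$$|P(w_i)|^2\le2k^2\,14^{2(k-1)}\int_0^{1/2}|P|^2\le4k^2\,14^{2(k-1)}\,c^*Hc.$$
Hence $\lambda_{\min}(H)\ge(56e)^{-2(k-1)}/(4k^3)\ge10^{-6k}$. □

*Proof for part 2.* Put $N=m+1$ and build two instances, one for each sign. Each has $N$ cells with $A=1-\alpha+\alpha\omega$ and $B=C=0$, where $\omega$ runs through the solutions of $\omega^N=\pm1$. Each also has $N$ probe cells with $A=1$ and $B=C=\sqrt\alpha$. In both instances $G=\alpha N$, so $\beta,\gamma\le1$.

On the unit circle, a polynomial of degree at most $m$ in $\omega$ and $\bar\omega$ is a combination of powers $\omega^k$ with $|k|\le m$. The sums of these powers agree in the two instances. A moment mixer therefore produces the same submatrix on the probes in both.

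On the other hand,
$$\prod_\omega(1-\alpha\ell+\alpha\ell\omega)=(1-\alpha\ell)^N\mp(-\alpha\ell)^N.$$
By (17), all off-diagonal probe entries of the two averages differ by one common number, of modulus $2\alpha^{N+1}/((N+1)(N+2))$. The two probe submatrices thus differ in norm by $m$ times this modulus. On one of the instances, the error is at least
$$\frac{m\,\alpha^{m+2}}{(m+2)(m+3)}\ge\frac{\alpha^{m+2}}{12m}.\qquad\square$$

*Proof for part 3.* Here $R=2n+1$, so $\beta=\gamma=1$. The entry $\mathbf M^\pi_{ji}$ is $1$ if $i$ immediately precedes $j$, and $0$ otherwise. Hence $\overline{\mathbf M}=(\mathbf 1\mathbf 1^\top-I)/n$.

A combination $T$ of $k$ orders has at most $k$ nonzero entries in each row. If $\|T-\overline{\mathbf M}\|\le\varepsilon$, then
$$|\mathbf 1^\top T\mathbf 1|/n\ge1-1/n-\varepsilon\ge\tfrac12.$$
So some row of $T$ has a sum of modulus at least $\frac12$, and therefore norm at least $1/(2\sqrt k)$. Every row of $\overline{\mathbf M}$ has norm at most $n^{-1/2}\le\varepsilon$. Thus $1/(2\sqrt k)\le2\varepsilon$. □

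*Proof for part 4.* Take a simple graph on $n\ge2$ vertices with $d$ edges. Let $k_t\in\{0,1\}^d$ indicate the edges at vertex $t$. Set
$$A_t=I-k_tk_t^\top/n!,\qquad B_t=k_t,\qquad C_t=k_t^\top.$$
Then $0\preceq A_t\preceq I$. For $i\ne j$, the product $k_j^\top k_i$ is $1$ if $i$ and $j$ are adjacent, and $0$ otherwise.

Let $N_s$ count the simple paths from $i$ to $j$ with $s$ interior vertices. Expand (17), and use $\frac1{s!}\int_0^1(1-\ell)\ell^s\,d\ell=\frac1{(s+2)!}$. This gives
$$\overline{\mathbf M}_{ji}=\sum_{s=0}^{n-2}\frac{N_s}{(s+2)!\,(-n!)^s}.$$
Consequently $n!\,(-n!)^{n-2}\,\overline{\mathbf M}_{ji}$ is an integer congruent to $N_{n-2}$ modulo $n!$, and $0\le N_{n-2}<n!$.

An approximation with $O(n^2\log n)$ bits of precision determines this integer, and hence the number $N_{n-2}$ of Hamiltonian paths from $i$ to $j$. Summing over pairs of endpoints counts all Hamiltonian paths, which is #P-hard (Valiant, 1979). □

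## C LIMITATIONS AND FUTURE WORK

**Limitations.** The theorems concern one scan layer with cell-wise parameters. A short convolution along the scan order, as used in many Mamba blocks, is not covered. Stacking pooled scans with equivariant incidence operations gives an exactly equivariant network, but that network need not approximate the average of a deep network whose layers share one order. Theorem 2 is proved only for a single class. Operation counts assume exact arithmetic, and we report no experiments. For large dense transitions, the feature count makes the result mainly structural.

**Future Work.** Part 4 of Theorem 3 excludes time polynomial in the input size and $\log(1/\varepsilon)$, unless #P problems can be solved in polynomial time. It leaves open a deterministic pooling algorithm for noncommuting transitions whose cost is polynomial in $d$ and $1/\varepsilon$. Part 2 concerns polynomial features only, so other pooled features may converge faster for undamped transitions.
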